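\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\cZ{{\mathcal Z}}
\def\oX{\overline{X}}
\def\1{{\bf 1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Typical minimizers of Deep Learning networks]
{Typical global $\cL^2$ minimizers of Deep Learning networks: truncation and neural collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine the geometric structure of {\em typical} global minimizers of the $\cL^2$ cost in ReLU Deep Learning networks. The training inputs belong to $Q$ disjoint compact classes of arbitrary shape, and their number $N$ is arbitrary. We prove that if the network has two more hidden layers than it needs to separate the classes linearly, then almost every global minimizer maps each class to a single point in the last hidden layer. This is the variability collapse known from experiments on {\em neural collapse}, and it requires no regularization. Here, ``almost every'' holds in the sense of dimension, and also for low temperature Gibbs measures, with bounds that are uniform in $N$. Three sufficiently wide hidden layers are enough for all data, while two are not. With $Q$ spare layers, we identify the zero temperature limit, and show that each class is reduced to a point by the truncation in a layer of its own. The pattern of the explicit minimizers of Chen and Mu\~noz Ewald is therefore the generic one. Noisy gradient descent converges to these collapsed states; for wide networks, it does so in a time polynomial in the inverse noise strength.
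\end{abstract}

\maketitle

\section{Introduction}

A Deep Learning (DL) network that is able to fit its training data can usually do so in a great many ways. The cost function only sees the output, and does not appear to prescribe what the hidden layers do. Nevertheless, trained classifiers display a rigid geometry. Papyan, Han and Donoho \cite{PHD} observed that late in training, the inputs of each class are mapped almost to a single point in the last hidden layer. This {\em variability collapse} is the first of the phenomena known as neural collapse, and its derivation for actual networks is a basic problem in the mathematical theory of DL.

Chen and Mu\~noz Ewald \cite{CE1} found a geometric mechanism that produces collapse exactly. They interpret a ReLU layer as a truncation map, and for $Q$ small clusters in $\R^Q$ and $L\geq Q$ hidden layers of width $Q$, they construct zero cost minimizers in which the layers reduce the clusters to points, one after another. The construction was extended to other data in \cite{CE2,Ew}, and its relation to gradient flows is studied in \cite{CE3,Ch}. These works exhibit particular minimizers. They leave open what all the others look like. Indeed, in a wider network, zero cost does not force any two inputs to be identified in any hidden layer.

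Our goal is to describe almost all minimizers, for general widths and general data. We show that collapse is typical as soon as two hidden layers are available beyond those needed to separate the classes. The minimizers without collapse form a set of lower dimension, and they account for a vanishing fraction of the volume of near-minimizers, uniformly in the number of training inputs. If $Q$ such layers are available, a typical minimizer truncates each class in a layer of its own. For the data of \cite{CE1}, this happens if and only if $L\geq Q$. The same conclusions hold for the long time behavior of gradient descent with small noise. They can fail with only one spare layer, and collapse is not generic in wide leaky ReLU networks, which have no truncations.

Much of the theory of neural collapse treats the last hidden layer as a free variable, \cite{MPP}. Results that take the inputs into account are known for regularized networks ending in several linear layers, \cite{JSWM,WM}, for shallow networks under conditions on the dimension or distribution of the inputs, \cite{HL}, and for regularized residual architectures as the depth tends to infinity, \cite{SLM}. We know of no earlier proof that collapse is typical for a plain ReLU network of finite size without regularization.

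Our proof compares two codimensions. Each direction of variation that survives in the last hidden layer imposes one equation on every output coordinate, whereas truncations remove all variation with fewer equations than there are output coordinates. This point of view comes from singular learning theory, \cite{Wa}. Lower bounds on the volume of minimizers obtained by switching off superfluous neurons appear in \cite{NW,Bu}. The preference of the Gaussian marginal likelihood for features aligned with the labels is discussed in \cite{Ai}, and \cite{MS} studies class codes in Gibbs ensembles by methods of statistical physics. For smooth overparametrized networks with generic outputs, the dimension of the set of minimizers was computed in \cite{Co}.

Our results concern the limit of small cost at fixed architecture, and the constants that we obtain grow rapidly with the size of the network. We make no claim about noiseless gradient descent, nor about the equiangular arrangement of the class means that is also reported in \cite{PHD}.

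\section{Definition of the Model and Main Results}

\subsection{Training inputs}
Let $Q\geq2$, and let the classes $K_1,\dots,K_Q\subset\R^M$ be disjoint, nonempty and compact. The training inputs of class $j$ are described by a probability measure $\mu_j$ on $K_j$. We speak of a {\em finite training set} if each $\mu_j$ is uniform on $N_j$ distinct points, and then write $N=\sum_jN_j$. General measures cover the case $N=\infty$.

The outputs $y_1,\dots,y_Q\in\R^m$ are assumed to be affinely independent, so that $m\geq Q-1$, and we set $Y:=[y_1\cdots y_Q]$. The usual choice is $m=Q$ and $y_j=e_j$. We write $\|\cdot\|$ for the Hilbert-Schmidt norm of a matrix.

\subsection{Definition of the DL network}
Let $\sigma(u)=\max\{u,0\}$ act component-wise. For an input $x^{(0)}=x\in\R^M$, the hidden layers and the output are
\begin{align*}
 x^{(\ell)}&:=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{M_\ell}\,,\qquad \ell=1,\dots,L\,,\\
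 f_\theta(x)&:=W_{L+1}x^{(L)}+b_{L+1}\in\R^m\,.
\end{align*}
We write the vector of all parameters as $\theta=(\omega,A)\in\R^P$. Here, $\omega$ comprises the weights and biases of the hidden layers, and $A:=[W_{L+1},b_{L+1}]\in\R^{m\times n}$ with $n:=M_L+1$. As in \cite{CE1}, the cost is
\begin{equation}
 \cC(\theta):=\Big(\sum_{j=1}^Q\int|f_\theta(x)-y_j|^2\,d\mu_j(x)\Big)^{1/2}\,,
\end{equation}
and we let $\cZ:=\{\theta\,|\,\cC(\theta)=0\}$. For a finite training set, $\cZ$ is semialgebraic, and $\dim$ refers to the dimension of semialgebraic sets.

Let $\overline{x_j}:=\int x^{(L)}d\mu_j$, and let $\oX\in\R^{n\times Q}$ have the columns $(\overline{x_j},1)$. Let $\Sigma\in\R^{n\times n}$ be the sum over $j$ of the covariance matrices of $(x^{(L)},1)$ under $\mu_j$. Both matrices depend only on $\omega$, and
\begin{equation}\label{eq-split}
 \cC(\omega,A)^2=\|A\oX-Y\|^2+\|A\Sigma^{1/2}\|^2\,.
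\end{equation}
We define the noise and the signal in the last hidden layer by
\begin{equation}
 \Delta:=(\tr\Sigma)^{1/2}\,,\qquad
 S:=\min\Big\{\Big|\sum_j\xi_j\overline{x_j}\Big|\;:\;\xi\in\R^Q,\ |\xi|=1,\ \sum_j\xi_j=0\Big\}\,,
\end{equation}
and the {\em noise to signal ratio} by $\cR:=\Delta/S$, where $\cR:=\infty$ if $S=0$. Thus, $\cR=0$ means that the sets $\supp\mu_j$ are mapped to $Q$ affinely independent points. In terms of the within-class and between-class covariances $\Sigma_W$ and $\Sigma_B$, $\cR^2$ dominates both customary measures of collapse, $\tr\Sigma_W/\tr\Sigma_B$ and $\tr(\Sigma_W\Sigma_B^+)$.

\begin{definition}
The network has $d$ {\em spare layers} if the following holds for $L_0:=L-d\geq0$. We have $M_\ell\geq Q-1$ for $L_0<\ell\leq L$, and for some weights and biases of the first $L_0$ layers, there are affine functions $g_1,\dots,g_Q$ of $x^{(L_0)}$ with
\begin{equation}\label{eq-sep}
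 g_j\geq1\ \text{ on }K_j\,,\qquad g_j\leq-1\ \text{ on }K_i\text{ for all }i\neq j\,.
\end{equation}
\end{definition}

This is a condition on the architecture and the classes; it does not restrict the parameters under consideration. The cone condition of \cite{CE1} implies \eqref{eq-sep} with $L_0=0$. For arbitrary classes, \eqref{eq-sep} holds with $L_0=1$ once $M_1$ exceeds a number depending only on $K_1,\dots,K_Q$. This is because networks with one hidden ReLU layer are dense in the continuous functions on any compact set, \cite{LLPS}.

For $d\geq2$, we set $q:=\lceil\log_2Q\rceil$ and
\begin{equation}\label{eq-kappa}
 \kappa:=\begin{cases}(Q-d)_+&\text{if }d\in\{2,3\}\,,\\
 \min\{(Q-d)_+\,,\,q(q-1)\}&\text{if }d\geq4\,.\end{cases}
\end{equation}
In all cases, $\kappa\leq Q-2<m$. The following proposition states that collapse can be achieved by imposing only $\kappa$ equations on the hidden parameters.

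\begin{proposition}\label{prop-constr}
Assume that there are $d\geq2$ spare layers. Then, there exist $\omega_*$, a neighborhood $\cO$ of $\omega_*$, a constant $C$, and $\kappa$ coordinates $w_1,\dots,w_\kappa$ of $\omega$ which vanish at $\omega_*$, with the following properties. At $\omega_*$, the map $x\mapsto x^{(L)}$ sends $K_1,\dots,K_Q$ to $Q$ affinely independent points. For all $\omega\in\cO$ and all $j$,
\begin{equation}\label{eq-diam}
 \diam\{x^{(L)}\,|\,x\in K_j\}\leq C\sum_{i=1}^\kappa|w_i|\,.
\end{equation}
\end{proposition}

\subsection{Typical minimizers}
To measure sets of parameters, we fix any continuous, positive probability density $\rho$ on $\R^P$ that decays faster than every power of $|\theta|$. We denote the associated measure by $\rho$ as well. The Gibbs measure at inverse temperature $\beta$ is
\begin{equation}
 d\nu_\beta:=Z_\beta^{-1}e^{-\beta\,\cC(\theta)^2}\rho(\theta)\,d\theta\,,\qquad
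 Z_\beta:=\int e^{-\beta\,\cC(\theta)^2}\rho(\theta)\,d\theta\,.
\end{equation}
From now on, $c,C>0$ denote constants which may depend on the sets $K_j$, on $Y$, on the architecture and on $\rho$. They do {\em not} depend on the measures $\mu_j$. Our main result is the following.

\begin{theorem}\label{thm-main}
Assume that there are $d\geq2$ spare layers, and let $\kappa<m$ be given by \eqref{eq-kappa}.
\begin{enumerate}
\item[(i)] For every finite training set,
\[
 P-mQ-\kappa\;\leq\;\dim\cZ\;\leq\;P-mQ\,,
\]
while
\[
 \dim\{\theta\in\cZ\,|\,\cR\neq0\}\;\leq\;P-mQ-m\;<\;\dim\cZ\,.
\]
Hence, outside a subset of lower dimension, every global minimizer maps the training inputs of each class to a single point in the last hidden layer.
\item[(ii)] For all measures $\mu_j$, all $\epsilon,t\in(0,1]$, and all $\beta\geq1$,
\begin{align}
 \rho\big(\cR\geq t\,\big|\,\cC\leq\epsilon\big)&\leq C\,t^{-m}\,\epsilon^{m-\kappa}\,,\label{eq-main-vol}\\
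 \nu_\beta(\cR\geq t)&\leq C\,t^{-m}\,\beta^{-(m-\kappa)/2}\,.\label{eq-main-gibbs}
\end{align}
Moreover, $c\,\beta^{-(mQ+\kappa)/2}\leq Z_\beta\leq C\,\beta^{-mQ/2}$.
\end{enumerate}
In particular, these conclusions hold for arbitrary classes if $L\geq3$ and all widths exceed a number that depends only on $K_1,\dots,K_Q$.
\end{theorem}

A count of equations would suggest $\dim\cZ=P-mN$, as in the setting of \cite{Co}. Instead, the codimension of $\cZ$ is bounded independently of $N$. By \eqref{eq-main-vol}, typical parameters with cost at most $\epsilon$ have $\cR=O(\epsilon^{1-\kappa/m})$; with four spare layers, the exponent is $1-O(Q^{-1}\log^2Q)$. For classes of equal size, the Bayesian posterior for a Gaussian likelihood of fixed variance is $\nu_\beta$ with $\beta$ proportional to $N$. Since \eqref{eq-main-gibbs} is uniform in $N$, this posterior collapses in the underparametrized limit $N\to\infty$.

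We note that the proof uses the positivity of $\rho$ only on one sufficiently large ball, on which $\rho$ may be constant. The collapse is therefore not caused by a preference for small weights. Furthermore, the first $L_0$ layers enter the proof of (ii) only through \eqref{eq-sep}, their continuity, and their polynomial growth in the parameters. They may for instance be convolutional or residual.

Next, we determine how the collapse comes about. For $W$ invertible, the truncation map of \cite{CE1} is $x\mapsto W^{-1}(\sigma(Wx+b)-b)$. It sends a cluster to the apex $-W^{-1}b$ of a cone precisely if $\sigma(Wx+b)=0$ on that cluster. The latter condition makes sense for any widths.

\begin{definition}
The layer $\ell$ {\em truncates the class} $j$ if $x^{(\ell)}=0$ for all $x\in\supp\mu_j$, and $x^{(\ell)}\neq0$ for all $x\in\supp\mu_i$ with $i\neq j$. We say that $\omega$, or $\theta$, is {\em of truncation type} if every class is truncated by some hidden layer.
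\end{definition}

A layer truncates at most one class, so that truncation type requires $L\geq Q$.

\begin{theorem}\label{thm-trunc}
Assume that none of the $\mu_j$ is a point mass.
\begin{enumerate}
\item[(i)] If there are $d\geq Q$ spare layers, then
\[
 \lim_{\beta\to\infty}\nu_\beta\big(\cR=0\text{ and }\theta\text{ is of truncation type}\big)=1\,.
\]
More precisely, let $z_\infty(\omega):=0$ if $\cR(\omega)\neq0$, and otherwise
\begin{equation}\label{eq-zinf}
 z_\infty(\omega):=\pi^{mQ/2}\det(\oX^T\oX)^{-m/2}\int_{\{A\oX=Y\}}\rho(\omega,A)\,dA\,,
\end{equation}
with the Euclidean measure on the affine space $\{A\oX=Y\}$. Then,
\[
 \lim_{\beta\to\infty}\beta^{mQ/2}Z_\beta=\int z_\infty\,d\omega\in(0,\infty)\,,
\]
and the law of $\omega$ under $\nu_\beta$ converges in total variation to the normalization of $z_\infty\,d\omega$. For a finite training set, $\dim\cZ=P-mQ$, and the minimizers that are not of truncation type form a set of lower dimension.
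\item[(ii)] If $L<Q$, then $\nu_\beta(\cR=0)=0$ for all $\beta$, regardless of the widths. For a finite training set, $\dim\cZ<P-mQ$.
\end{enumerate}
\end{theorem}

In the setting of \cite{CE1}, we have $d=L$. The hypothesis $L\geq Q$ of that work is thus the exact threshold between (i) and (ii). At $L=Q$, a typical minimizer matches the layers with the classes one-to-one, as in the construction given there. In the language of \cite{Wa}, part (i) states that the learning coefficient equals $mQ/2$, independently of the input dimension, the widths and the depth.

We now turn to the training dynamics. Let $\rho$ be the standard Gaussian, and consider gradient descent with noise,
\begin{equation}\label{eq-sde}
 d\theta_s=-\nabla(\cC^2)(\theta_s)\,ds-\beta^{-1}\theta_s\,ds+\sqrt{2/\beta}\;d{\rm B}_s\,,
\end{equation}
where ${\rm B}_s$ is a Brownian motion in $\R^P$. As $\cC^2$ is only locally Lipschitz, we define this process in the usual way, \cite{FOT}, as the $\nu_\beta$-symmetric diffusion associated with the closure of the form $\cE(u):=\beta^{-1}\int|\nabla u|^2d\nu_\beta$ on $C_c^\infty(\R^P)$.

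\begin{theorem}\label{thm-dyn}
Let $\theta_0$ have a fixed bounded density with compact support.
\begin{enumerate}
\item[(i)] For every $\beta$, the law of $\theta_s$ converges to $\nu_\beta$ in total variation as $s\to\infty$.
\item[(ii)] Consider any finite training set, and assume that $L\geq3$ and $M_\ell\geq(N+1)^2$ for $\ell=1,\dots,L$. Then, there is a constant $C_0$, which may also depend on the training set and the initial law, such that for all $\beta\geq2$ and $s\geq\beta^{C_0}$, the law of $\theta_s$ is within $e^{-\beta}$ of $\nu_\beta$ in total variation. At such times, $\cC(\theta_s)\to0$ and $\cR(\theta_s)\to0$ in probability as $\beta\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) is a standard fact, which we include because it transfers Theorems \ref{thm-main} and \ref{thm-trunc} to the dynamics at all widths. Part (ii) shows that in a wide network, collapse does not have to wait for the exponentially long times needed to cross a cost barrier. The exponent $C_0$ grows with $P$ in our proof.

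Finally, both the second spare layer and the truncations are needed.

\begin{theorem}\label{thm-sharp}
\leavevmode
\begin{enumerate}
\item[(i)] There are two classes in $\R^2$, and measures $\mu_1,\mu_2$, such that for $L=2$ and all sufficiently large widths, there is one spare layer and $\cZ\neq\emptyset$, but $\inf_\omega\cR(\omega)>0$.
\item[(ii)] Replace $\sigma$ by $\sigma_a(u)=\max\{u,au\}$ with $0<a<1$. For a finite training set, assume that $M_\ell>mN$ for $\ell=1,\dots,L$. Then, $\cZ\neq\emptyset$, and outside a subset of $\cZ$ of lower dimension, $x\mapsto x^{(L)}$ is injective on the training inputs.
\end{enumerate}
\end{theorem}

\section{Proof of Proposition \ref{prop-constr}}

We will repeatedly use the following elementary fact.

\begin{lemma}\label{lm-indep}
Any $r$ distinct points can be mapped to affinely independent points by one layer of $r-1$ neurons, with activation $\sigma$ or $\sigma_a$.
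\end{lemma}

\begin{proof}
Choose a linear functional $\phi$ with distinct values $t_1<\dots<t_r$ at these points. The functions $1$ and $\sigma(\phi-t_i)$, $i<r$, form a triangular basis of the functions on the $r$ points. The span is the same with $\sigma_a$, because $\sigma_a(u)=au+(1-a)\sigma(u)$, and $\sigma_a(\phi-t_1)=\phi-t_1$ at these points.
\end{proof}

We fix the first $L_0$ layers as in \eqref{eq-sep}, and give two constructions, one for each of the values in \eqref{eq-kappa}. In the layers $\ell>L_0$, every neuron that is not mentioned has zero incoming and outgoing weights, and bias $-1$.

\subsection{One truncation per layer}\label{ssec-one}
For $L_0<\ell\leq L$, let $j_\ell\in\{1,\dots,Q\}$ be congruent to $\ell-L_0$ modulo $Q$. We label $Q-1$ neurons of the layer $\ell$ by the indices $j\neq j_\ell$, and write their values as $z_j^\ell=\sigma(g_j^\ell)$.

Let $g_j^{L_0+1}:=g_j$. For $L_0+1<\ell<L$, and $j\neq j_\ell$, let
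\[
 g_j^\ell:=\begin{cases}2z_j^{\ell-1}-1&\text{if }j\neq j_{\ell-1}\,,\\[1mm]
 1-2\sum_{i\neq j_{\ell-1}}z_i^{\ell-1}&\text{if }j=j_{\ell-1}\,.\end{cases}
\]
By induction, for $L_0<\ell<L$, we have $g_j^\ell\geq1$ on $K_j$, and $g_j^\ell\leq-1$ on the other classes. Since $d\geq2$, this includes $\ell=L-1$. In the last hidden layer, we set
\[
 g_j^L:=1-2\sum_{i\notin\{j,\,j_{L-1}\}}z_i^{L-1}\,,\qquad j\neq j_L\,.
\]
Then, $g_j^L=1$ on $K_j\cup K_{j_{L-1}}$, and $g_j^L\leq-1$ on the other classes. Hence, $K_{j_L}$ is mapped to $0$, the class $K_{j_{L-1}}$ to $\sum_{j\neq j_L}e_j$, and every other $K_j$ to $e_j$. As $j_{L-1}\neq j_L$, these points are affinely independent. This defines $\omega_*$.

In the layers $\ell>L_0$, all arguments of $\sigma$ have modulus at least $1$ on the compact set $\bigcup_jK_j$. Their signs are therefore unchanged for $\omega$ in a bounded neighborhood $\cO$ of $\omega_*$. For such $\omega$, we have $x^{(\ell)}=0$ on $K_{j_\ell}$, so that $x^{(L)}$ is constant on this class. This accounts for $\min\{d,Q\}$ classes.

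On each of the remaining $(Q-d)_+$ classes $K_j$, only the neurons labeled $j$ are nonzero in the layers $L-1$ and $L$. Thus,
\[
 x^{(L)}=(b+w\,z_j^{L-1})\,e_j\qquad\text{on }K_j\,,
\]
where $b$ is a bias, and $w$ is the weight connecting these two neurons. It vanishes at $\omega_*$, and $z_j^{L-1}$ is bounded. This proves \eqref{eq-diam} with $(Q-d)_+$ coordinates.

\subsection{Binary encoding}
Let $d\geq4$. Choose distinct words $\alpha_1,\dots,\alpha_Q\in\{0,1\}^q$ with $\alpha_1=0$, and note that $q\leq Q-1$. The layer $L_0+1$ is as before, with neurons $z_j=\sigma(g_j)$ for $j\neq1$. In the next two layers, we use the neurons
\[
 z_k':=\sigma\Big(2\sum_{j\neq1}\alpha_{j,k}z_j-1\Big)\,,\qquad z_k'':=\sigma(1-2z_k')\,,\qquad k=1,\dots,q\,.
\]
On $K_j$, we have $z_k''=1-\alpha_{j,k}$. The layer $L_0+4$ maps these $Q$ distinct points to affinely independent ones by Lemma \ref{lm-indep}, and any further layers copy its values. This defines $\omega_*$.

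The signs in the layers $L_0+1$, $L_0+2$ and $L_0+3$ are again stable near $\omega_*$. On a given class, therefore, either $z_k''$ vanishes identically, or $z_k'$ does. In the second case, $z_k''$ can only vary through the weights that connect it to the neurons $z_i'$ with $i\neq k$. There are $q(q-1)$ such weights in total, and they vanish at $\omega_*$. Since the later layers are uniformly Lipschitz near $\omega_*$, we obtain \eqref{eq-diam} with these coordinates. \qed

\section{Proof of Theorem \ref{thm-main}}

We first study the terminal layer at fixed $\omega$. Let $\lambda^2$ be the largest eigenvalue of $\Sigma$, with unit eigenvector $v$, so that $\lambda\leq\Delta\leq\sqrt n\,\lambda$. By \eqref{eq-split},
\begin{equation}\label{eq-constr}
 \cC(\omega,A)\leq\epsilon\quad\Longrightarrow\quad\|A\oX-Y\|\leq\epsilon\quad\text{and}\quad\lambda\,|Av|\leq\epsilon\,.
\end{equation}
The point is that the second constraint is independent of the first. For a matrix $\Xi$, we write $s_{\min}(\Xi):=\min_{|\xi|=1}|\Xi\xi|$.

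\begin{lemma}\label{lm-fiber}
There are constants $\epsilon_0,C_1,k>0$ with the following property. Let $B\geq1$, $|\omega|\leq B$ and $0\leq\epsilon\leq\epsilon_0$, and assume that
\[
 F:=\{A\,|\,\|A\|\leq B,\ \cC(\omega,A)\leq\epsilon\}
\]
is nonempty. Then,
\begin{enumerate}
\item[(a)] $S\geq s_{\min}(\oX)\geq c/B$;
\item[(b)] if $\lambda>C_1B^L\epsilon$, then $s_{\min}([\oX,v])\geq c\,B^{-L-1}$;
\item[(c)] if $\epsilon>0$, then $\vol(F)\leq C\,B^k\,\epsilon^{mQ}\min\{1,\epsilon/\cR\}^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By affine independence, there are $T\in\R^{Q\times m}$ and $\tau\in\R^Q$ with $Ty_j+\tau=e_j$ for all $j$. Pick $A_0\in F$, and let $U:=TA_0+\tau e_n^T$. The last row of $\oX$ consists of ones, and the last row of $\Sigma^{1/2}$ vanishes. Therefore, with $\epsilon_0:=1/(2\|T\|)$,
\begin{equation}\label{eq-U}
 \|U\|\leq CB\,,\qquad\|U\oX-\1\|\leq\tfrac12\,,\qquad\lambda\,|Uv|\leq\|U\Sigma^{1/2}\|\leq C\epsilon\,.
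\end{equation}
In particular, $|\xi|\leq2|U\oX\xi|\leq CB|\oX\xi|$ for all $\xi\in\R^Q$. Since $S$ is the minimum of $|\oX\xi|$ over a subset of the unit sphere, (a) follows.

For (b), let $w=\oX\xi+\gamma v$ with $\gamma\in\R$. From \eqref{eq-U},
\[
 |\xi|\leq2|U\oX\xi|\leq C\big(B|w|+|\gamma|\,\epsilon/\lambda\big)\,.
\]
As the inputs are bounded, $\|\oX\|\leq CB^L$. Thus, for a constant $C_2\geq1$,
\[
 |\gamma|\leq|w|+|\oX\xi|\leq CB^{L+1}|w|+C_2B^L|\gamma|\,\epsilon/\lambda\,.
\]
With $C_1:=2C_2$, the last term is at most $|\gamma|/2$. Hence, $|\gamma|+|\xi|\leq CB^{L+1}|w|$, which is (b).

For (c), let $\Xi\in\R^{n\times r}$ have rank $r$, and let $G\subset\R^{m\times r}$ be measurable. Splitting the rows of $A$ along the range of $\Xi$ and its orthogonal complement gives
\[
 \vol\{A\,|\,\|A\|\leq B,\ A\Xi\in G\}\leq C\,B^{m(n-r)}s_{\min}(\Xi)^{-mr}\vol(G)\,.
\]
For $\Xi=\oX$, we obtain $\vol(F)\leq CB^{mn}\epsilon^{mQ}$ from \eqref{eq-constr} and (a). Moreover, (a) implies $\cR\leq CB\lambda$. If $\lambda\leq C_1B^L\epsilon$, then $\cR\leq CB^{L+1}\epsilon$, and (c) follows for $k$ large enough. Otherwise, we take $\Xi=[\oX,v]$. Then, \eqref{eq-constr} and (b) bound $\vol(F)$ by $C\epsilon^{mQ}(\epsilon/\lambda)^m$ times a fixed power of $B$, and (c) follows again.
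\end{proof}

\subsection{The dimension of the set of minimizers}\label{ssec-dim}
We use a standard consequence of semialgebraic triviality, \cite[Section 9.3]{BCR}. If a semialgebraic set projects onto a set of dimension $e$, and all nonempty fibers have dimension at most $e'$, then it has dimension at most $e+e'$. Equality holds if all nonempty fibers have dimension $e'$.

Suppose that the fiber of $\cZ$ over $\omega$ is nonempty. We apply Lemma \ref{lm-fiber} with $\epsilon=0$ and $B$ large. By (a), $S>0$ and $\oX$ has rank $Q$. The fiber lies in $\{A\oX=Y\}$, and thus has codimension at least $mQ$. If $\cR\neq0$, then $\lambda>0$, the fiber also satisfies $Av=0$, and by (b), its codimension is at least $m(Q+1)$. This proves both upper bounds in (i).

For the lower bound, we shrink $\cO$ in Proposition \ref{prop-constr} to a small cube centered at $\omega_*$. Then, $x^{(L)}$ is uniformly close on $\bigcup_jK_j$ to its value at $\omega_*$, so that
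\begin{equation}\label{eq-O}
 s_{\min}(\oX)\geq c\,,\qquad\|\oX\|\leq C\,,\qquad\Delta\leq C\sum_{i=1}^\kappa|w_i|\qquad\text{on }\cO\,,
\end{equation}
for all choices of the $\mu_j$. Over every $\omega\in\cO$ with $w_1=\dots=w_\kappa=0$, the fiber of $\cZ$ is the affine space $\{A\oX=Y\}$, of codimension $mQ$. Hence, $\dim\cZ\geq P-mQ-\kappa$.

\subsection{Upper bound on the volume}
Let $r(\omega):=\min\{\cR(\omega),1\}$. We claim that for all $\omega$ and all $\epsilon>0$,
\begin{equation}\label{eq-upper}
 \int_{\{\cC\leq\epsilon\}}\rho(\omega,A)\,dA\leq C\,(1+|\omega|)^{-P}\,\epsilon^{mQ}\min\{1,\epsilon/r(\omega)\}^m\,.
\end{equation}
For $\epsilon>\epsilon_0$, this follows from the decay of $\rho$ alone. For $\epsilon\leq\epsilon_0$, let $B_i:=2^i(1+|\omega|)$. We have $\rho\leq CB_0^{-k-P}$ on $\{\|A\|\leq B_0\}$, and $\rho\leq CB_i^{-k-P}$ on $\{B_{i-1}<\|A\|\leq B_i\}$. Applying Lemma \ref{lm-fiber}(c) with $B=B_i$, and summing over $i\geq0$, we obtain \eqref{eq-upper}.

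Let
\[
 z_\beta(\omega):=\beta^{mQ/2}\int e^{-\beta\,\cC(\omega,A)^2}\rho(\omega,A)\,dA\,.
\]
Inserting $e^{-\beta\cC^2}=\int_0^\infty e^{-u}\,\1_{\{\cC\leq\sqrt{u/\beta}\}}\,du$ and using \eqref{eq-upper}, we find
\begin{equation}\label{eq-zbeta}
 z_\beta(\omega)\leq C\,(1+|\omega|)^{-P}\min\big\{1,\,\beta^{-1/2}/r(\omega)\big\}^m\,.
\end{equation}
The function $(1+|\omega|)^{-P}$ is integrable, because $\omega$ has fewer than $P$ components.

\subsection{Lower bound on the volume}
Let $0<\epsilon\leq1$, and let $c_1>0$ be a small constant. The set of $\omega\in\cO$ with $|w_i|\leq c_1\epsilon$ for all $i$ has volume at least $c\,\epsilon^\kappa$. For such $\omega$, let $\oX^+:=(\oX^T\oX)^{-1}\oX^T$ and $A_0:=Y\oX^+$. By \eqref{eq-O}, $\|A_0\|\leq C$, and the set
\[
 \{A\,|\,\|A-A_0\|\leq1,\ \|(A-A_0)\oX\|\leq c_1\epsilon\}
\]
has volume at least $c\,\epsilon^{mQ}$. By \eqref{eq-split} and \eqref{eq-O}, $\cC\leq\epsilon$ on this set if $c_1$ is small enough. All these parameters lie in a fixed ball, on which $\rho\geq c$. Therefore,
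\begin{equation}\label{eq-lower}
 \rho(\cC\leq\epsilon)\geq c\,\epsilon^{mQ+\kappa}\,,\qquad
 Z_\beta\geq e^{-1}\rho(\cC\leq\beta^{-1/2})\geq c\,\beta^{-(mQ+\kappa)/2}\,.
\end{equation}

\subsection{Conclusion of the proof}
We integrate \eqref{eq-upper} and \eqref{eq-zbeta} over the set $\{\cR\geq t\}$, on which $r\geq t$, and divide by the bounds \eqref{eq-lower}. This gives \eqref{eq-main-vol} and \eqref{eq-main-gibbs}. Integrating \eqref{eq-zbeta} over all $\omega$ gives $Z_\beta\leq C\beta^{-mQ/2}$. \qed

\section{Proof of Theorem \ref{thm-trunc}}

Up to a null set of hidden parameters, truncation is the only way to collapse a class.

\begin{lemma}\label{lm-generic}
If none of the $\mu_j$ is a point mass, then Lebesgue almost every $\omega$ with $\cR(\omega)=0$ is of truncation type.
\end{lemma}

\begin{proof}
Choose countable dense sets $D_j\subset\supp\mu_j$. For $x,\tilde x\in D_j$ and $1\leq\ell\leq L$, consider the set of $\omega$ for which $x^{(\ell-1)}-\tilde x^{(\ell-1)}$ is nonzero and orthogonal to some row of $W_\ell$. This difference depends only on the earlier layers, so the set is null by Fubini's theorem. Let $\omega$ lie outside the union of these countably many sets, with $\cR(\omega)=0$.

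By continuity, $x^{(L)}=\overline{x_j}$ on $\supp\mu_j$. Let $\ell\geq1$ be the first index for which $x^{(\ell)}$ is constant on $\supp\mu_j$. There are $x,\tilde x\in D_j$ with $x^{(\ell-1)}\neq\tilde x^{(\ell-1)}$. In every neuron of the layer $\ell$, the function $\sigma$ then takes the same value at two different arguments, and this value must be zero. Hence, $x^{(\ell)}=0$ on $\supp\mu_j$. If $x^{(\ell)}$ also vanished at a point of $\supp\mu_i$ with $i\neq j$, we would have $\overline{x_i}=\overline{x_j}$, contradicting $S>0$. Thus, the layer $\ell$ truncates the class $j$.
\end{proof}

Assume $d\geq Q$, so that $\kappa=0$. We show that $z_\beta\to z_\infty$ pointwise. Where $\cR\neq0$, this follows from \eqref{eq-zbeta}. Where $\cR=0$, the matrix $\oX$ has rank $Q$, and $\cC=\|A\oX-Y\|$. We substitute $A=A'+\beta^{-1/2}E\oX^+$, with $A'\oX=Y$ and $E\in\R^{m\times Q}$. The second summand is orthogonal to the directions of the affine space $\{A'\oX=Y\}$, and we obtain
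\[
 z_\beta(\omega)=\det(\oX^T\oX)^{-m/2}\int_{\{A'\oX=Y\}}\int e^{-\|E\|^2}\rho\big(\omega,A'+\beta^{-1/2}E\oX^+\big)\,dE\,dA'\,.
\]
By the continuity and decay of $\rho$, this converges to \eqref{eq-zinf}.

By \eqref{eq-zbeta} and dominated convergence, $z_\beta\to z_\infty$ in $L^1(d\omega)$. Moreover, $\int z_\beta\,d\omega=\beta^{mQ/2}Z_\beta\geq c$ by \eqref{eq-lower}. Since the law of $\omega$ under $\nu_\beta$ is the normalization of $z_\beta\,d\omega$, it converges in total variation as claimed. The limit is absolutely continuous and carried by $\{\cR=0\}$. By Lemma \ref{lm-generic}, it is carried by the parameters of truncation type.

If instead $L<Q$, no parameter is of truncation type. Lemma \ref{lm-generic} then shows that $\{\cR=0\}$ is a null set, so that $\nu_\beta(\cR=0)=0$.

Finally, consider a finite training set, and any $L$. By Lemma \ref{lm-generic}, the $\omega$ with $\cR=0$ that are not of truncation type form a semialgebraic null set, which therefore has positive codimension. The fiber bounds in Section \ref{ssec-dim} do not use spare layers. They show that the points of $\cZ$ that are not of truncation type form a set of dimension less than $P-mQ$. For $L<Q$, this set is all of $\cZ$. For $d\geq Q$, we have $\dim\cZ=P-mQ$ by Theorem \ref{thm-main}(i). \qed

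\section{Proof of Theorem \ref{thm-dyn}}

We use a weak Poincar\'e inequality in the sense of \cite{RW}. Let $u_s$ be the density of the law of $\theta_s$ relative to $\nu_\beta$. It evolves by the symmetric Markov semigroup of $\cE$, so that
\begin{equation}\label{eq-semigroup}
 0\leq u_s\leq\|u_0\|_\infty<\infty\,,\qquad\frac{d}{ds}\Var(u_s)=-2\,\cE(u_s)\quad(s>0)\,,
\end{equation}
with the variance taken under $\nu_\beta$. The total variation distance to $\nu_\beta$ is at most $\frac12\Var(u_s)^{1/2}$. Suppose that
\begin{equation}\label{eq-wp}
 \Var(u)\leq\Gamma\,\cE(u)+\|u\|_\infty^2\,\nu_\beta(|\theta|>R)
\end{equation}
for all bounded $u\geq0$ in the domain of $\cE$. Then, Gronwall's inequality gives
\begin{equation}\label{eq-gronwall}
 \Var(u_s)\leq\|u_0\|_\infty^2\big(e^{-2s/\Gamma}+\nu_\beta(|\theta|>R)\big)\,.
\end{equation}
The density of $\nu_\beta$ is bounded above and below on every ball. Hence, the Poincar\'e inequality on the ball $\{|\theta|\leq R\}$ yields \eqref{eq-wp} with some $\Gamma=\Gamma(R,\beta)$. Letting first $s\to\infty$, and then $R\to\infty$, proves (i).

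For (ii), we take $K_j=\supp\mu_j$, and show that $\Gamma$ can be chosen polynomial in $R$ and $\beta$.

\subsection{Absence of barriers}
The next lemma combines the use of free neurons to connect sublevel sets, as in \cite{Ng}, with the reduction to $O(N^2)$ neurons by means of Gram matrices, as in \cite{JGHG}.

\begin{lemma}\label{lm-path}
Under the assumptions of Theorem \ref{thm-dyn}(ii), there is $\theta_*\in\cZ$ such that every $\theta$ is joined to $\theta_*$ by a continuous path, all of whose points $\theta'$ satisfy
\[
 \cC(\theta')\leq\cC(\theta)\,,\qquad|\theta'|^2\leq|\theta|^2+C\,.
\]
\end{lemma}

\begin{proof}
We call a neuron free if its bias and all its incoming and outgoing weights vanish. Using Lemma \ref{lm-indep} in the first layer and copying its values afterwards, we find $\theta_*\in\cZ$ with fewer than $N$ non-free neurons per layer.

Given $\theta$, we perform the following step for $\ell=1,\dots,L$ in turn. Let $H\in\R^{M_\ell\times N}$ have as its columns the vectors $x^{(\ell)}$ of the training inputs, and let $h_i^T$ be its rows. We move $W_{\ell+1}$ linearly to $W_{\ell+1}\Pi$, where $\Pi$ is the orthogonal projector onto the range of $H$. This preserves $W_{\ell+1}H$, and does not increase the norm. Afterwards, $W_{\ell+1}=GH^T$ for some matrix $G$.

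For $\alpha\in\R_+^{M_\ell}$, we now multiply the bias and the incoming and outgoing weights of the $i$-th neuron by $\sqrt{\alpha_i}$. Then, $W_{\ell+1}H$ becomes $G\sum_i\alpha_ih_ih_i^T$. Hence, the cost is constant on the polyhedron
\[
 \Big\{\alpha\in\R_+^{M_\ell}\,\Big|\,\sum_i\alpha_ih_ih_i^T=\sum_ih_ih_i^T\Big\}\,.
\]
The squared norm of the parameters is a nonnegative affine function of $\alpha$, and thus attains its minimum at a vertex. A vertex has at most $N(N+1)/2$ nonzero entries. We move linearly from $(1,\dots,1)$ to this vertex. At least $N$ neurons of the layer $\ell$ are now free, and they remain free in the later steps.

Next, we grow a copy of the hidden layers of $\theta_*$ linearly from zero on the free neurons. This does not affect the output. We then move $A$ linearly to the terminal layer of this copy. As $\cC$ is convex in $A$ and ends at zero, it never exceeds its initial value. Finally, we shrink the old hidden parameters to zero. Throughout, the squared norm is at most $|\theta|^2+|\theta_*|^2$.

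We have arrived at a copy of $\theta_*$ with permuted neurons. Since $M_\ell\geq3N$, there is a third copy whose neurons are disjoint both from those of this copy and from those of $\theta_*$. Two more applications of the preceding paragraph lead to $\theta_*$.
\end{proof}

\subsection{Conclusion of the proof}
We follow the path method of \cite{HKS}. Let $V:=\beta\,\cC^2+\frac12|\theta|^2$, so that $d\nu_\beta$ is proportional to $e^{-V}d\theta$, and let $R\geq1$. The paths of Lemma \ref{lm-path} that start in $\{|\theta|\leq R\}$ stay in a ball of radius $CR$. Near this ball, $V$ has Lipschitz constant at most $C\beta R^{2L+1}$. We cover the ball by the closed cubes of a grid of mesh $h=c\,\beta^{-1}R^{-2L-1}$, such that $V$ varies by at most $1$ on each tripled cube $3I$. The number of cubes is
\[
 J\leq(C\beta R^{2L+2})^P\,.
\]
Fix a cube $I_*\ni\theta_*$, and let $\overline u$ be the Lebesgue mean of $u$ over $I_*$.

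Let $I$ be a cube that meets $\{|\theta|\leq R\}$. Lemma \ref{lm-path} provides a chain $I=I_0,\dots,I_p=I_*$ of distinct cubes, in which consecutive cubes touch, and $\sup_{3I_i}V\leq\inf_IV+C$ for all $i$. By the Poincar\'e inequality on $3I_i$, the squared difference of the means of $u$ over $I_i$ and $I_{i+1}$ is at most $Ch^{2-P}\int_{3I_i}|\nabla u|^2d\theta$. By Cauchy-Schwarz, and the Poincar\'e inequality on $I$,
\[
 \int_I|u-\overline u|^2d\theta\leq CJh^2\sum_{i=0}^p\int_{3I_i}|\nabla u|^2d\theta\,.
\]
The bound on $V$ along the chain allows us to replace $d\theta$ by $d\nu_\beta$ on both sides. The cubes $3I_i$ have bounded overlap. Summing over $I$, and using $|u-\overline u|\leq\|u\|_\infty$ for $|\theta|>R$, we obtain \eqref{eq-wp} with $\Gamma=C\beta J^2$.

For $\beta\geq2$, we have $\|u_0\|_\infty\leq e^{C\beta}$, and
\[
 \nu_\beta(|\theta|>R)\leq Z_\beta^{-1}\rho(|\theta|>R)\leq e^{C\beta-R^2/4}\,.
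\]
We take $R^2$ to be a large constant multiple of $\beta$, so that $\Gamma\leq\beta^C$. Then, \eqref{eq-gronwall} gives $\Var(u_s)\leq2e^{-2\beta}$ for $s\geq\beta^{C_0}$, if $C_0$ is large enough. This is the asserted bound in total variation.

By Lemma \ref{lm-indep}, the network has $L-1\geq2$ spare layers, so that Theorem \ref{thm-main} applies. Thus, $\cR(\theta_s)\to0$ in probability by \eqref{eq-main-gibbs}. Finally, for every $t>0$, we have $\nu_\beta(\cC\geq t)\leq Z_\beta^{-1}e^{-\beta t^2}\to0$ by \eqref{eq-lower}. \qed

\section{Proof of Theorem \ref{thm-sharp}}

\subsection{Two hidden layers}
In $\R^2$, let $D:=\{|x|\leq1\}$, $E:=\{2\leq|x|\leq3\}$, and $p:=(10,0)$. We set
\[
 K_1:=E\cup(p+D)\,,\qquad K_2:=D\cup(p+E)\,,
\]
with normalized Lebesgue measures $\mu_1,\mu_2$. For $M_1$ large, \eqref{eq-sep} holds with $L_0=1$. If moreover $M_2\geq2$, the network
\[
 y_2+(y_1-y_2)\big(\sigma(g_1)-\sigma(g_1-1)\big)
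\]
has zero cost.

Both $\Delta^2$ and $S^2=\frac12|\overline{x_1}-\overline{x_2}|^2$ are sums over the neurons of the second layer. Suppose that $\inf_\omega\cR=0$. Then, after rescaling, there are affine functions $\psi_k$ of $M_1$ first layer neurons such that the means of $\sigma(\psi_k)$ on the two classes differ by $1$, while both variances tend to zero. By symmetry, we may assume that the means are $a_k+1$ on $K_1$ and $a_k\geq0$ on $K_2$. Along a subsequence,
\begin{equation}\label{eq-contra}
 G_k:=\psi_k-a_k-1\to0\ \text{ a.e.\ on }E\,,\qquad\sigma(\psi_k)-a_k\to0\ \text{ a.e.\ on }D\,.
\end{equation}

We write $G_k=\gamma_k+\sum_{i=1}^{M_1}\alpha_{k,i}\,\sigma(\phi_{k,i})$, with affine functions $\phi_{k,i}$ whose coefficient vectors in $\R^3$ have unit length. Passing to a further subsequence, $\phi_{k,i}\to\phi_i\neq0$. The zero lines of the nonconstant $\phi_i$ divide the plane into open cells. For each cell $\Omega$, define the affine function
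\[
 G_k^\Omega:=\gamma_k+\sum_{i:\ \phi_i>0\text{ on }\Omega}\alpha_{k,i}\,\phi_{k,i}\,.
\]
For every $x\in\Omega$, we have $G_k(x)=G_k^\Omega(x)$ for large $k$. If $\Omega$ meets the interior of $E$, then \eqref{eq-contra} implies that the coefficients of $G_k^\Omega$ tend to zero.

If two cells share an edge, then up to sign, $G_k^\Omega-G_k^{\Omega'}$ depends only on the line containing that edge. Every line that meets $\{|x|<3\}$ also passes through the interior of $E$, so that its jump tends to zero. Crossing these lines one at a time, we obtain $G_k^\Omega\to0$ for every cell that meets $\{|x|<3\}$. Hence, $G_k\to0$, and so $\sigma(\psi_k)-a_k\to1$, almost everywhere on $D$. This contradicts \eqref{eq-contra}, and proves (i).

\subsection{Leaky ReLU}
By Lemma \ref{lm-indep}, the first layer can map the $N$ training inputs to affinely independent points. With identity weights on these neurons and large biases, the later layers act on them by translations. The vectors $x^{(L)}$ are therefore affinely independent for a nonempty open set of $\omega$. Over this set, the fibers of $\cZ$ are nonempty and of codimension $mN$. Thus, $\dim\cZ\geq P-mN$.

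Suppose that two distinct inputs $x,\tilde x$ are identified for the first time in the layer $\ell$. Since $\sigma_a$ is injective, all $M_\ell$ rows of $W_\ell$ are orthogonal to the nonzero vector $x^{(\ell-1)}-\tilde x^{(\ell-1)}$, which depends only on the earlier layers. The parameters for which this occurs form a semialgebraic set of dimension at most $P-M_\ell<P-mN$. There are finitely many choices of $x$, $\tilde x$ and $\ell$, and (ii) follows. \qed

\end{document}
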